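\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Polylogarithmic complexity of the generalized conditional gradient method and the number of objectives that prevents zigzagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The conditional gradient method zigzags as it approaches a face of a polytope, and its error then decays no faster than $1/k$. We ask whether additional objectives prevent this in the generalized method for multiobjective composite problems. Under local strong convexity, we prove that the unmodified method, with Armijo or adaptive step sizes, needs only polylogarithmically many iterations whenever the subgradients of the objectives at the limit span $\R^n$. If all multipliers give the same weighted Hessian, accuracy $\varepsilon$ takes $O(\ln^{q+1}(1/\varepsilon))$ iterations, where $q$ is the dimension of the critical cone, and this exponent is sharp. For strongly convex problems with polyhedral nonsmooth terms, the threshold on the number $m$ of objectives is exactly $2n-2$. If $m\ge 2n-2$, then for almost every linear perturbation all runs converge faster than any power of $1/k$. If $m\le 2n-3$, zigzagging can survive every small linear perturbation.

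\section{Introduction}

A multiobjective descent method moves only in directions that improve all objectives at once. Each new objective narrows the choice of direction, which is usually counted as a cost. The conditional gradient method, however, is slow because it alternates between almost opposite directions \cite{CC,Wolfe}. For this method a narrower choice might be an advantage.

We examine this possibility for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x):=G(x)+H(x),
\end{equation}
whose $m$ objectives $f_j=g_j+h_j$ have a convex part $g_j$ and a smooth part $h_j$. Assun\c c\~ao, Ferreira and Prudente \cite{AFP} extended the method of \cite{AFP21} to \eqref{eq:problem} and obtained an $O(1/k)$ bound on $\min_j(f_j(x^k)-f_j(x^*))$ in the convex case. Despite this modest rate, the method tended to need fewer iterations in their experiments than the proximal gradient method of \cite{TFY}. In those experiments $G$ is polyhedral, and more than half of the problems have $n\le2\le m$. This suggests a question: \emph{do sufficiently many objectives prevent zigzagging, and if so, how many are needed?}

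The closest earlier work is that of Gon\c calves, Gon\c calves and Melo \cite{GGM}, in which $G$ is an indicator function. They improve on $O(1/k)$ when the limit is relatively interior or the feasible set is uniformly convex. On polytopes, faster convergence has been sought by adding away or pairwise steps \cite{FT,GGMaway}. Other step size rules, with sublinear guarantees, appear in \cite{CZTY,GF}. For one objective, the fast rates known to us for line search or adaptive steps rest on an interior solution \cite{GM}, or on curvature, growth or sharpness of the subproblem \cite{Dunn,KW,Pena,Pokutta}; see \cite[Table~1]{Pokutta} for a recent summary.

We show that a rank condition is enough. The results are the following.
\begin{itemize}
\item Under local strong convexity, if the subgradients of $f_1,\dots,f_m$ at the limit span $\R^n$, then the iterates, all objective values and the gap converge like $\exp(-ck^{\alpha})$ for some $\alpha>0$ (Theorem~\ref{th:main}). No interiority, uniform convexity, polyhedrality or strict complementarity is assumed.
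\item Under a condition on the Hessians, which holds for $C^2$ smooth parts and a unique multiplier, one can take $\alpha=1/(q+1)$, where $q$ is the dimension of the critical cone. This value is optimal for every $q\ge1$ (Theorem~\ref{th:sharp}).
\item For polyhedral $G$ and strongly convex $H$, generic problems are guaranteed to have only fast runs if and only if $m\ge2n-2$ (Theorem~\ref{th:threshold}). In the plane, a second objective is enough.
\end{itemize}
With one objective on a polytope, the rank condition can hold only at a vertex. With $m$ objectives it can hold on faces of dimension up to $m-1$.

Three ideas are borrowed. The potential in Lemma~\ref{le:split} is modeled on Radzik's analysis of the discrete Newton method \cite{Radzik}. Lemma~\ref{le:cc} adapts the argument of Canon and Cullum \cite{CC}. Generic linear perturbations were used in \cite{Hamada} to control the rank of the Jacobian on Pareto sets, there for unconstrained problems with few objectives.

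Section~\ref{sec:prelim} fixes notation and gives a lemma on cones. Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:method} recalls the method, proves the complexity bound and shows that it is sharp. Section~\ref{sec:poly} treats polyhedral problems, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\J:=\{1,\dots,m\}$ and let $\Delta$ be the unit simplex of $\R^m$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\preceq$, $\prec$ are componentwise inequalities. For $w\in\R^m$ we write $h_w:=\sum_jw_jh_j$, and similarly for other families indexed by $\J$. An \emph{interval} is a finite set of consecutive integers.

A closed convex cone $K$ is \emph{pointed} if $K\cap(-K)=\{0\}$. In that case there are a unit vector $\bar u$ and $\kappa\in(0,1/2]$ such that
\begin{equation}\label{eq:pointed}
\ip{\bar u}{d}\ge2\kappa\|d\|,\qquad\forall d\in K.
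\end{equation}
Standard facts of convex analysis are taken from \cite{Rock}. The second item below is the classical fact that pairwise obtuse vectors in an open half-space are linearly independent.

\begin{lemma}\label{le:cone}
Let $K$ be a pointed closed convex cone of dimension $q$, and let $\mu,L>0$. Suppose that unit vectors $z^1,\dots,z^N\in K$ and vectors $v^1,\dots,v^N$ satisfy
\[
\|v^i\|\le L,\qquad\ip{v^i}{z^i}\ge\mu,\qquad\ip{v^i}{z^j}\le0\quad\text{for }i<j.
\]
Then:
\begin{itemize}
\item[(i)] $N\le(1+2L/\mu)^q$, and $N\le q$ if $q\le1$;
\item[(ii)] $N\le q$ if $v^i=Qz^i$ for all $i$, with $Q$ symmetric and positive definite.
\end{itemize}
\end{lemma}
\begin{proof}
For $i<j$ we have $L\|z^i-z^j\|\ge\ip{v^i}{z^i-z^j}\ge\mu$. Comparing volumes of balls in the span of $K$ gives the first bound. If $q\le1$, then $K$ contains exactly $q$ unit vectors. This proves (i).

For (ii), write a linear relation among the $z^i$ as $\sum_{i\in A}\alpha_iz^i=\sum_{j\in B}\alpha_jz^j=:y$, with $A$, $B$ disjoint and all coefficients positive. Then $\ip{Qy}{y}\le0$, so $y=0$, and \eqref{eq:pointed} forces $A=B=\emptyset$. Hence the $z^i$ are linearly independent.
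\end{proof}

\section{The multiobjective composite problem}\label{sec:problem}

Our standing assumptions, which follow from (A1)--(A5) of \cite{AFP}, are these:
\begin{itemize}
\item[\bf(A1)] each $\nabla h_j$ is $L$-Lipschitz on $\R^n$;
\item[\bf(A2)] $\C:=\operatorname{dom}G$ is nonempty, convex and compact, with diameter at most $\Omega>0$;
\item[\bf(A3)] each $g_j$ is convex and $L_G$-Lipschitz on $\C$.
\end{itemize}
We set every $g_j$ equal to $+\infty$ outside $\C$, which does not affect the method, and put $\partial f_j(x):=\nabla h_j(x)+\partial g_j(x)$.

\subsection{The gap function and its multipliers}

For $x,u\in\C$ define
\begin{equation}\label{eq:gap}
\ell_j(u;x):=g_j(u)-g_j(x)+\ip{\nabla h_j(x)}{u-x},\qquad\theta(x):=\min_{u\in\C}\max_{j\in\J}\ell_j(u;x).
\end{equation}
The gap function $\theta$ is nonpositive and vanishes exactly at the Pareto critical points \cite[Lemma~5]{AFP}. By the minimax theorem,
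\[
\theta(x)=\max_{w\in\Delta}\min_{u\in\C}\ell_w(u;x).
\]
The maximizers $w$ are the \emph{multipliers} at $x$, and they form a set $W(x)$. Since the $\ell_j$ are continuous on $\C\times\C$, the function $\theta$ is continuous and $W$ has a closed graph. If $w\in W(x)$ and $p$ solves the subproblem in \eqref{eq:gap}, then $p$ minimizes $\ell_w(\cdot\,;x)$ on $\C$, and $\ell_j(p;x)=\theta(x)$ whenever $w_j>0$.

\subsection{The critical cone}

At a Pareto critical point $x^*$, define the \emph{critical cone} and its dimension by
\[
K:=\{d\in\R^n\mid\ip{\xi}{d}\le0\ \text{ for all }\xi\in\partial f_j(x^*),\ j\in\J\},\qquad q:=\dim K.
\]
The following conditions on $x^*$ are used only where indicated.
\begin{itemize}
\item[\bf(B1)] For each $w\in W(x^*)$, the function $h_w$ is strongly convex on some ball centered at $x^*$.
\item[\bf(B2)] The set $\partial f_1(x^*)\cup\dots\cup\partial f_m(x^*)$ spans $\R^n$; equivalently, $K$ is pointed.
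\item[\bf(B3)] Each $h_j$ is $C^2$ near $x^*$, and $\nabla^2h_w(x^*)$ is the same matrix for all $w\in W(x^*)$.
\end{itemize}
Condition (B1) allows individual $h_j$ to be linear or nonconvex.

\section{The generalized conditional gradient method}\label{sec:method}

We study the method of \cite{AFP} without any change.

\begin{algorithm}\label{alg}
Start from $x^0\in\C$ and repeat, for $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Find any minimizer $p^k$ of $\max_j\ell_j(\cdot\,;x^k)$ on $\C$. Put $d^k:=p^k-x^k$ and $t_k:=|\theta(x^k)|$.
\item[Step 2.] Terminate if $t_k=0$.
\item[Step 3.] Select $\lambda_k\in(0,1]$ and put $x^{k+1}:=x^k+\lambda_kd^k$.
\end{description}
\end{algorithm}

\noindent{\bf Armijo step size.} Fix $\zeta\in(0,1)$ and $0<\omega_1<\omega_2<1$. Beginning with $\lambda=1$, replace $\lambda$ by a number in $[\omega_1\lambda,\omega_2\lambda]$ until $F(x^k+\lambda d^k)\preceq F(x^k)-\zeta\lambda t_ke$.

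\medskip
\noindent{\bf Adaptive step size.} Take $\lambda_k:=\min\{1,t_k/(L\|d^k\|^2)\}$.

\medskip
A \emph{run} is a sequence generated with one of these rules. Finite runs end at a Pareto critical point, so we consider infinite ones. By \cite[Lemma~6]{AFP},
\[
F(x^k+\lambda d^k)\preceq F(x^k)+\big(-\lambda t_k+\tfrac L2\lambda^2\|d^k\|^2\big)e,\qquad\forall\lambda\in[0,1].
\]
In particular, a rejected Armijo trial exceeds $2(1-\zeta)t_k/(L\|d^k\|^2)$. Both rules therefore satisfy
\begin{equation}\label{eq:step}
F(x^{k+1})\preceq F(x^k)-\zeta\lambda_kt_ke,\qquad\lambda_k\ge\min\{1,\beta t_k/\|d^k\|^2\},
\end{equation}
with $\beta=2\omega_1(1-\zeta)/L$ for the Armijo rule, and with $\zeta=1/2$, $\beta=1/L$ for the adaptive rule. Our upper bounds use nothing else about the step sizes.

Let $\bar t:=\max_\C|\theta|$ and $\gamma:=\min\{1/\bar t,\beta/\Omega^2\}$, so that $\lambda_k\ge\gamma t_k$. For a limit point $x^*$ of the run, put
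\[
a_k:=\min_{j\in\J}\big(f_j(x^k)-f_j(x^*)\big),\qquad r_k:=\|x^k-x^*\|,\qquad E_k:=r_k+\|F(x^k)-F(x^*)\|+t_k.
\]
By \eqref{eq:step}, $F(x^k)$ decreases to $F(x^*)$, and
\begin{equation}\label{eq:decrease}
a_k\ge a_k-a_{k+1}\ge\zeta\lambda_kt_k\ge\zeta\gamma t_k^2>0.
\end{equation}
Thus $t_k\to0$ and $x^*$ is Pareto critical.

\begin{remark}\label{re:sc}
If every $h_j$ is $\mu$-strongly convex, then (B1) holds and the whole run converges. Indeed, as in \cite{GGM}, $t_k\ge-\max_j\ell_j(x^*;x^k)\ge\mu r_k^2/2$.
\end{remark}

\subsection{Convergence analysis under the rank condition}

In this subsection, $x^k\to x^*$ and (B1) holds. Choose $w^k\in W(x^k)$. Then $\dist(w^k,W(x^*))\to0$. The set $W(x^*)$ is compact, and $\nabla h_w-\nabla h_{w'}$ is $L\|w-w'\|_1$-Lipschitz. Hence there are $\mu>0$, a ball $U$ centered at $x^*$ and an index $k_0$ such that, for all $k\ge k_0$, we have $x^k\in U$ and $h_{w^k}$ is $\mu$-strongly convex on $U$.

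The analysis rests on testing an earlier subproblem with a later solution.

\begin{lemma}\label{le:two}
For $k_0\le k<l$,
\begin{align}
t_k&\ge-\ell_{w^k}(x^*;x^k)\ge a_k+\tfrac\mu2r_k^2,\label{eq:lower}\\
t_k&\ge t_l+\ip{\nabla h_{w^k}(x^l)-\nabla h_{w^k}(x^k)}{d^l}.\label{eq:memory}
\end{align}
Moreover, $E_k=O(a_k^{1/4})$.
\end{lemma}
\begin{proof}
Put $w=w^k$, so that $\ell_w(u;x^k)\ge-t_k$ for all $u\in\C$. Strong convexity gives
\[
\ell_w(u;x^k)\le f_w(u)-f_w(x^k)-\tfrac\mu2\|u-x^k\|^2,\qquad\forall u\in\C\cap U.
\]
Taking $u=x^*$ proves \eqref{eq:lower}. Taking $u=x^l$ shows that $\ell_w(x^l;x^k)\le0$. Now \eqref{eq:memory} follows from $\ell_w(p^l;x^l)\le-t_l$ and the identity
\[
\ell_w(p^l;x^k)=\ell_w(p^l;x^l)+\ell_w(x^l;x^k)-\ip{\nabla h_w(x^l)-\nabla h_w(x^k)}{d^l}.
\]
Finally, $\mu r_k^2/2\le t_k\le\sqrt{a_k/(\zeta\gamma)}$ by \eqref{eq:lower} and \eqref{eq:decrease}, and $F$ is Lipschitz on $\C$.
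\end{proof}

By \eqref{eq:decrease} and \eqref{eq:lower},
\begin{equation}\label{eq:contract}
a_{k+1}\le(1-\zeta\lambda_k)a_k,\qquad\forall k\ge k_0.
\end{equation}
So only iterations with small $\lambda_k$ can delay convergence. We show next that their directions $\nu^k:=d^k/\|d^k\|$ lie close to the critical cone.

\begin{lemma}\label{le:dir}
For each $\eta>0$ there is $\bar\lambda(\eta)\in(0,1)$ such that $\dist(\nu^k,K)\le\eta$ whenever $k\ge k_0$ and $\lambda_k<\bar\lambda(\eta)$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, $\lambda_k\to0$ and $\nu^k\to\nu\notin K$. When $\lambda_k<1$, \eqref{eq:step} and \eqref{eq:lower} give $\mu\beta r_k^2/2\le\lambda_k\|d^k\|^2$. Hence $r_k/\|d^k\|\to0$ along the subsequence.

Let $\xi=\nabla h_j(x^*)+y$ with $y\in\partial g_j(x^*)$. Since $g_j(p^k)-g_j(x^k)\ge\ip{y}{p^k-x^*}-L_Gr_k$, we have
\[
0>\ell_j(p^k;x^k)\ge\ip{\xi}{d^k}-(\|y\|+L_G+L\Omega)r_k.
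\]
Dividing by $\|d^k\|$ and passing to the limit gives $\ip{\xi}{\nu}\le0$. As $j$ and $\xi$ are arbitrary, $\nu\in K$, a contradiction.
\end{proof}

For the rest of the subsection assume (B2) as well. Take $\bar u$, $\kappa$ from \eqref{eq:pointed}, and let $0<\eta\le\kappa/2$. Call an index $k$ \emph{$\eta$-slow} if $k\ge\max\{k_0,1/\eta\}$ and $\lambda_k<\bar\lambda(\eta)$. For such an index, $\ip{\bar u}{\nu^k}\ge2\kappa(1-\eta)-\eta\ge\kappa$.

Let $I$ be an interval of $\eta$-slow indices, and let $k<l$ with $\{k,\dots,l-1\}\subset I$. Define
\[
S(k,l):=\sum_{i=k}^{l-1}\lambda_i\|d^i\|,\qquad z:=\frac{x^l-x^k}{S(k,l)},\qquad v:=\frac{\nabla h_{w^k}(x^l)-\nabla h_{w^k}(x^k)}{S(k,l)}.
\]
We call $(z,v)$ a \emph{secant pair of $I$}. The vector $z$ is a convex combination of the $\nu^i$, $i\in I$. Therefore
\begin{equation}\label{eq:secant}
\kappa\le\|z\|\le1,\qquad\dist(z,K)\le\eta,\qquad\|v\|\le L\|z\|,\qquad\ip vz\ge\mu\|z\|^2.
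\end{equation}

The next lemma is the main step. It cuts $I$ into logarithmically many pieces, in each of which the directions are nearly confined to a half-space.

\begin{lemma}\label{le:split}
There is a constant $C_\eta\ge2$ with the following property. Let $0<\varepsilon\le1/2$, and let $I$ be a nonempty interval of $\eta$-slow indices on which $t_i\ge\varepsilon$. One can delete at most $C_\eta\ln(1/\varepsilon)$ indices from $I$, including the first, so that for every maximal remaining interval $I'$ there is a secant pair $(z,v)$ of $I$ with
\begin{equation}\label{eq:half}
\ip{v}{\nu^i}\le(1+L)\eta,\qquad\forall i\in I'.
\end{equation}
\end{lemma}
\begin{proof}
We scan $I$ while keeping a state $(k,l)$, where $k\in I$, $k<l$, and $l-1$ is the index deleted last. To begin, delete $k=\min I$ and put $l=k+1$.

Given the state $(k,l)$, let $S=S(k,l)$ and let $(z,v)$ be the corresponding secant pair. Find the first $i\in I$ with $i\ge l$ for which
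\[
\text{(a)}\quad S(k,i+1)\ge(1+\eta)S\qquad\text{or}\qquad\text{(b)}\quad\ip{v}{\nu^i}>(1+L)\eta.
\]
If there is none, stop. Otherwise delete $i$. The new state is $(k,i+1)$ if (a) holds, and $(i,i+1)$ if it does not. By construction, every maximal remaining interval satisfies \eqref{eq:half}.

To count deletions, define
\[
\Phi(k,l):=\frac{t_k^A}{S(k,l)},\qquad A:=\max\Big\{1,\frac{1+\eta}{\beta\eta}\Big\}.
\]
We claim that each change of state divides $\Phi$ by at least $1+\eta$. This is clear when (a) holds. If (a) fails, then (b) holds and $\|x^i-x^l\|\le\eta S$. Hence
\[
\ip{\nabla h_{w^k}(x^i)-\nabla h_{w^k}(x^k)}{\nu^i}\ge S\ip{v}{\nu^i}-L\eta S\ge\eta S,
\]
and \eqref{eq:memory} gives $t_k\ge t_i+\eta S\|d^i\|$. Thus $\tau:=t_i/t_k\in(0,1)$. Since $\lambda_i<1$, \eqref{eq:step} yields
\[
S(i,i+1)\ge\frac{\beta t_i}{\|d^i\|}\ge\beta\eta S\,\frac{\tau}{1-\tau}.
\]
The claim follows, because
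\[
\frac{\Phi(i,i+1)}{\Phi(k,l)}\le\frac{\tau^{A-1}(1-\tau)}{\beta\eta}\le\frac1{A\beta\eta}\le\frac1{1+\eta}.
\]

In every state, $\varepsilon\le t_k\le\bar t$, and $\beta\varepsilon/\Omega\le S(k,l)\le\Omega/\kappa$ by \eqref{eq:step} and \eqref{eq:secant}. So the number of deletions is at most
\[
1+\frac1{\ln(1+\eta)}\ln\frac{\bar t^{A}\Omega^2}{\kappa\beta\varepsilon^{A+1}}.\qedhere
\]
\end{proof}

Lemma~\ref{le:split} can be applied again inside each piece, and Lemma~\ref{le:cone} limits the depth of this recursion.

\begin{theorem}\label{th:main}
Let a run with Armijo or adaptive step sizes converge to a point $x^*$ satisfying (B1) and (B2). Put $P:=q$ if $q\le1$ or (B3) holds, and $P:=\lfloor(1+2L/\mu)^q\rfloor$ otherwise. Then there are $C,c>0$ such that
\[
\|x^k-x^*\|+\|F(x^k)-F(x^*)\|+|\theta(x^k)|\le C\exp\big(-ck^{1/(P+1)}\big),\qquad\forall k\ge0.
\]
In particular, all three errors stay below $\varepsilon$ after $O(\ln^{P+1}(1/\varepsilon))$ iterations.
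\end{theorem}
\begin{proof}
We first claim that some $\eta\in(0,\kappa/2]$ has the following property: for all $\varepsilon\in(0,1/2]$, every interval of $\eta$-slow indices on which $t_k\ge\varepsilon$ has fewer than $(2C_\eta\ln(1/\varepsilon))^P$ elements.

Suppose the property fails for a given $\eta$. Take $\varepsilon$ and an interval $I_1$ that violate it, and put $N:=C_\eta\ln(1/\varepsilon)\ge1$. If $I\subset I_1$ is an interval with $|I|\ge2N$, Lemma~\ref{le:split} leaves at most $N$ pieces of $I$. One of them has at least $|I|/N-1\ge|I|/(2N)$ elements. Repeating this $P$ times gives nonempty intervals $I_1\supset\dots\supset I_{P+1}$ and, for $i\le P$, secant pairs $(z^i,v^i)$ of $I_i$ such that $\ip{v^i}{\nu^k}\le(1+L)\eta$ for all $k\in I_{i+1}$. Let $(z^{P+1},v^{P+1})$ be any secant pair of $I_{P+1}$. Since $z^j$ is a convex combination of the $\nu^k$ with $k\in I_j$,
\begin{equation}\label{eq:chain}
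\ip{v^i}{z^j}\le(1+L)\eta,\qquad1\le i<j\le P+1.
\end{equation}

If the property fails for every $\eta$, let $\eta\to0$ along a sequence for which these $P+1$ pairs converge. Divide each limit pair by the norm of its first member. By \eqref{eq:secant} and \eqref{eq:chain}, the resulting pairs satisfy the hypotheses of Lemma~\ref{le:cone}.

Under (B3), let $Q\succeq\mu I$ be the common Hessian, the inequality being in the semidefinite sense. Every secant pair satisfies
\[
v=\int_0^1\nabla^2h_{w^k}\big(x^k+\tau(x^l-x^k)\big)z\,d\tau
\]
for some $l>k\ge1/\eta$, once $\eta$ is small. Hence $v^i=Qz^i$ in the limit. In all cases Lemma~\ref{le:cone} gives $P+1\le P$. This contradiction proves the claim.

Fix such an $\eta$. The indices $k\ge\max\{k_0,1/\eta\}$ with $a_k\ge\varepsilon$ form an interval, on which $t_k\ge\varepsilon$ by \eqref{eq:lower}. By \eqref{eq:contract}, each of its indices that is not $\eta$-slow multiplies $a_k$ by at most $1-\zeta\bar\lambda(\eta)$. So there are $O(\ln(1/\varepsilon))$ such indices. They separate the others into intervals of length $O(\ln^P(1/\varepsilon))$. Therefore $a_k<\varepsilon$ for all $k\ge C'\ln^{P+1}(1/\varepsilon)$, with $C'$ independent of $\varepsilon\in(0,1/2]$. The estimate $E_k=O(a_k^{1/4})$ completes the proof.
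\end{proof}

\subsection{Sharpness of the exponent}

The nested intervals in the proof reflect what the method can actually do. In the following example it performs $q+1$ nested loops, each of logarithmic length.

\begin{theorem}\label{th:sharp}
For every $q\ge1$ there is a problem with $m=2$, $n=q+1$ and strongly convex quadratic $h_1=h_2$ that has a run with adaptive step sizes such that:
\begin{itemize}
\item[(i)] the limit satisfies (B1)--(B3), and its critical cone has dimension $q$;
\item[(ii)] for some $c>0$ and all small $\varepsilon$, we have $|\theta(x^k)|>\varepsilon$ for all $k\le c\ln^{q+1}(1/\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The problem.} Number the coordinates $0,\dots,q$. Let
\[
B:=20n,\qquad b_i:=2-\frac i{2q}\in[\tfrac32,2],\qquad Q:=I-\frac1{2n}ee^T,\qquad\text{so that }Q^{-1}=I+\frac1nee^T.
\]
For $y\in[0,1]^n$ put $\phi(y):=B\max_iy_i^{b_i}\ge B\|y\|_\infty^2$, and define
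\[
g(u):=\max_{y\in[0,1]^n}\big(\ip yu-\phi(y)\big),\qquad\psi(u):=\frac{\max\{u_0,0\}}{2B}+\sum_{i=0}^q\max\{-u_i,0\}.
\]
On $\C:=[-2B,2B]^n$ take $g_1:=g$, $g_2:=g+\psi$ and $h_1(x)=h_2(x):=\ip{Qx}x/2$. Then (A1)--(A3) hold with $L=1$. Moreover, $g(u)=0$ for $u\preceq0$, and $\partial g(0)=\{0\}$. Thus $x^*=0$ is Pareto critical, with
\[
K=\{d\mid\psi(d)\le0\}=\{0\}\times\R^q_+,
\]
and (B1)--(B3) hold there.

\emph{One iteration.} Suppose $y:=-Qx$ satisfies $y\succ0$ and $\|y\|_1\le1$. Then $x=-y-\|y\|_1e/n\prec0$. Choose an index $i$ attaining the maximum in $\phi(y)$, and call it the \emph{level} of the iteration.

The vector $p:=Bb_iy_i^{b_i-1}e_i\in\C$ is a subgradient of $\phi$ at $y$. Hence $g(p)=\ip yp-\phi(y)$, while $g(u)\ge\ip yu-\phi(y)$ for all $u$. So $p$ minimizes $\ell_1(\cdot\,;x)$. Also $\psi(p)\le y_0\le-x_0\le\psi(x)$, whence $\ell_2(p;x)\le\ell_1(p;x)$. Therefore $p$ solves the subproblem, and we select it in Step~1. The gap is
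\[
t=\phi(y)+\ip y{Q^{-1}y}.
\]
We have $\ip y{Q^{-1}y}\le2n\|y\|_\infty^2\le\phi(y)/10$ and $\|x\|^2\le4n\|y\|_\infty^2\le\phi(y)$. Also $\|p\|^2\ge\phi(y)$, because $2b_i-2\le b_i$. Since $\ip px\le0$, it follows that
\[
\phi(y)\le t\le1.1\,\phi(y),\qquad\|p\|\le\|p-x\|\le2\|p\|.
\]
Using $\phi(y)/\|p\|=y_i/b_i$, we find that the adaptive step satisfies
\begin{equation}\label{eq:exstep}
\lambda=\frac t{\|p-x\|^2}\le\frac{y_i^{i/(2q)}}{40},\qquad\lambda p=\sigma y_ie_i\quad\text{with }\sigma\in[\tfrac18,\tfrac34].
\end{equation}
The next value of $y$ is
\[
y^+=(1-\lambda)y-\sigma y_ie_i+\frac{\sigma y_i}{2n}e.
\]
This formula shows that:
\begin{itemize}
\item[(P1)] $y^+\succeq y/5$, and $y_j^+\ge(1-\lambda)y_j$ for $j\ne i$;
\item[(P2)] $y_j^+\ge y_i/(16n)$ for all $j$;
\item[(P3)] $\sum_{j\in T}y_j^+\le\sum_{j\in T}y_j$ for every index set $T$ containing $i$, and $\|y^+\|_1\ge\|y\|_1/2$.
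\end{itemize}
In particular, $y^+\succ0$ and $\|y^+\|_1\le1$. Starting from $y^0=e/n$ we obtain an infinite run. It converges to $0$, since $\phi(y^k)\le t_k\to0$. This proves (i).

\emph{Counting iterations.} For small $\delta>0$, consider the interval
\[
I_\delta:=\{k\mid\delta^2\le\|y^k\|_1\le\delta\}.
\]
For $k\le\max I_\delta$ we have $t_k\ge B\delta^4/n^2$. So it suffices to bound $|I_\delta|$ below by a positive multiple of $\ln^{q+1}(1/\delta)$. We may assume $|I_\delta|\le\delta^{-1/(2q)}$. Then \eqref{eq:exstep} gives
\begin{equation}\label{eq:prod}
\prod_{k\in I_\delta\text{ of positive level}}(1-\lambda_k)\ge\frac12.
\end{equation}
Let $N_i$ be the number of iterations of level $i$ in $I_\delta$.

The number $|x_0|=y_0+\|y\|_1/n$ is at least $\delta/(2n)$ at the first index of $I_\delta$, and at most $2\delta^2$ just after the last. An iteration of positive level multiplies it by $1-\lambda_k$, and one of level $0$ by at least $1/5$. By \eqref{eq:prod},
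\begin{equation}\label{eq:N0}
5^{N_0}\ge1/(8n\delta).
\end{equation}

Now let $k\in I_\delta$ have level $i<q$, and suppose it is not the last index of that level in $I_\delta$. Let $l\in I_\delta$ be the next index whose level $j$ is at most $i$. The iterations $k,\dots,l-1$ have levels in $T=\{j,\dots,q\}$. By (P3) and the monotonicity of the exponents,
\[
y_j^l\le\sum_{s\in T}y_s^k\le n\big(\phi(y^k)/B\big)^{1/b_j}.
\]
Thus $\phi(y^l)\le n^2\phi(y^k)$. Since $b_i/b_{i+1}\ge1+1/(4q)$, this implies
\[
y_{i+1}^l\le n^2(y_i^k)^{1+1/(4q)}\le n^2\delta^{1/(4q)}y_i^k.
\]
On the other hand, if $N$ iterations of level $i+1$ lie between $k$ and $l$, then (P1), (P2) and \eqref{eq:prod} give $y_{i+1}^l\ge5^{-N}y_i^k/(32n)$. Hence $5^N\ge\delta^{-1/(4q)}/(32n^3)$.

For fixed $i$, the ranges between such $k$ and $l$ are disjoint. So there is $c'>0$ such that, for all small $\delta$,
\[
N_{i+1}\ge c'(N_i-1)\ln(1/\delta),\qquad i=0,\dots,q-1.
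\]
Together with \eqref{eq:N0}, this bounds $N_q$ below by a positive multiple of $\ln^{q+1}(1/\delta)$.
\end{proof}

\section{Polyhedral problems}\label{sec:poly}

We say that $G$ is \emph{polyhedral} if $\C$ is given by finitely many affine inequalities and each $g_j$ is, on $\C$, a maximum of finitely many affine pieces. The robust test problems of \cite{AFP} have this form.

Points of $\C$ with the same active inequalities and the same active pieces form a \emph{cell}. Let $V(x)$ be the space of vectors orthogonal to the normals of the inequalities active at $x$, and to the differences of slopes of active pieces of the same $g_j$. The cell of $x$ lies in $x+V(x)$. We use three elementary facts.
\begin{itemize}
\item[(F1)] Near $x$, the set $x+V(x)$ lies in $\C$, and $G$ is affine on it.
\item[(F2)] $V(u)\supset V(x)$ for all $u\in\C$ near $x$.
\item[(F3)] Condition (B2) holds at $x^*$ if and only if the directional derivative $F'(x^*;\cdot)$, which is linear on $V(x^*)$, is injective there.
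\end{itemize}
For (F3), recall that $\partial g_j(x)$ is the convex hull of the active slopes plus the cone generated by the active normals. So $v$ is orthogonal to every $\partial f_j(x)$ exactly when $v\in V(x)$ and $F'(x;v)=0$.

Call a run \emph{fast} if it is finite, or if it converges with $E_k\le C\exp(-ck^\alpha)$ for some $C,c,\alpha>0$. Call it \emph{extreme} if each $p^k$ is an extreme point of the solution set of its subproblem. The latter is automatic when the solutions are unique.

\subsection{Fast runs and zigzagging runs}

\begin{lemma}\label{le:extreme}
If $G$ is polyhedral, every extreme run satisfies $\dim V(p^k)\le m-1$ for all $k$.
\end{lemma}
\begin{proof}
By (F1), the map $v\mapsto(\ell_j(p^k+v;x^k))_{j\in\J}$ is affine near $0$ in $V(p^k)$. Its linear part is not onto $\R^m$, since otherwise all $\ell_j$ could be decreased. It is injective, since for small $v$ in its kernel both $p^k+v$ and $p^k-v$ are solutions.
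\end{proof}

\begin{lemma}\label{le:cc}
Let a run with adaptive step sizes converge to a point $x^*$ satisfying (B1), and let $\liminf_k\|d^k\|>0$. Suppose that an affine function $\sigma$ is nonnegative on $\C$, vanishes at $x^*$, and is positive at infinitely many iterates. Then $\limsup_kka_k>0$.
\end{lemma}
\begin{proof}
Take $\rho>0$ with $\|d^k\|\ge\rho$ for large $k$. Then $t_k\ge L\rho^2\lambda_k$, so \eqref{eq:decrease} gives $\sum_{i\ge k}\lambda_i^2\le2a_k/(L\rho^2)$.

Suppose $ka_k\to0$. By the Cauchy--Schwarz inequality, $\sum_{i=k}^{2k-1}\lambda_i\to0$. Since $\sigma(x^{i+1})\ge(1-\lambda_i)\sigma(x^i)$, we get $\sigma(x^{2k})\ge0.9\,\sigma(x^k)$ for all large $k$. Fix a large $k$ with $\sigma(x^k)>0$. Then $\sigma(x^{2^ik})\ge0.9^i\sigma(x^k)$ for all $i$. But Lemma~\ref{le:two} gives $\sigma(x^{2^ik})=O(2^{-i/4})$, and $2^{-1/4}<0.9$. This is a contradiction.
\end{proof}

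\begin{proposition}\label{pr:cells}
Let $G$ be polyhedral, and let a run converge to a point $x^*$ satisfying (B1).
\begin{itemize}
\item[(i)] If $\dim V(x^*)=n$, then $E_k\to0$ at a linear rate.
\item[(ii)] If $F'(x^*;\cdot)$ is injective on $V(x^*)$, then the run is fast.
\item[(iii)] Suppose that $\dim V(x^*)\ge m$ and that the run is extreme, with adaptive step sizes. Then either the iterates eventually lie in the smallest face of $\C$ containing $x^*$, or $\limsup_kka_k>0$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i) we use the interior argument of \cite{GGM,GM}. By (F1), $G$ is affine on a ball in $\C$ of radius $2\delta$ about $x^*$. For large $k$, testing with $u=x^k+\delta(x^*-x^k)/r_k$ and using \eqref{eq:lower} gives
\[
t_k\ge-\frac\delta{r_k}\ell_{w^k}(x^*;x^k)\ge\delta\Big(\frac{a_k}{r_k}+\frac{\mu r_k}2\Big)\ge\delta\sqrt{2\mu a_k}.
\]
Then \eqref{eq:decrease} gives $a_{k+1}\le(1-2\zeta\gamma\mu\delta^2)a_k$, and $E_k=O(a_k^{1/4})$.

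Item (ii) follows from (F3) and Theorem~\ref{th:main}.

For (iii), Lemma~\ref{le:extreme} and (F2) keep $p^k$ outside a neighborhood of $x^*$, so $\liminf_k\|d^k\|>0$. If the first alternative fails, some inequality active at $x^*$ has positive slack at infinitely many iterates. Lemma~\ref{le:cc} applies to this slack.
\end{proof}

\subsection{The number of objectives that prevents zigzagging}

For $\pi=(\pi^1,\dots,\pi^m)\in(\R^n)^m$, let $(\mathrm P_\pi)$ be problem \eqref{eq:problem} with each $h_j$ replaced by $h_j^\pi:=h_j+\ip{\pi^j}{\cdot}$. We can now answer the question of the introduction.

\begin{theorem}\label{th:threshold}
Let $n\ge2$.
\begin{itemize}
\item[(i)] Suppose that $m\ge2n-2$, $G$ is polyhedral and each $h_j$ is strongly convex. Then, for Lebesgue almost every $\pi$, all runs for $(\mathrm P_\pi)$ are fast. This covers every starting point, every choice of subproblem solutions and both step size rules.
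\item[(ii)] Suppose that $1\le m\le2n-3$. There is a problem with $m$ strongly convex quadratic objectives on a box in $\R^n$ such that, for every sufficiently small $\pi$, problem $(\mathrm P_\pi)$ has an extreme run with adaptive step sizes for which
\[
\limsup_{k\to\infty}\ k\min_{j\in\J}\big(f_j(x^k)-f_j(x^*)\big)>0,
\]
where the $f_j$ are the objectives of $(\mathrm P_\pi)$ and $x^*$ is the limit of the run.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of (i)]
Fix a cell whose space $V$ has dimension $D\in\{1,\dots,n-1\}$. Let $\hat x$ be a point of the cell, and let $y^j$ be the slope of a piece of $g_j$ active on it. Suppose that, for $(\mathrm P_\pi)$, the directional derivative fails to be injective on $V$ at some point $x$ of the cell. Then there is a unit vector $v\in V$ with
\[
\ip{\nabla h_j(x)+y^j+\pi^j}{v}=0,\qquad\forall j\in\J.
\]
Hence $\pi$ lies in the image of the smooth manifold
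\[
\{(x,v,u^1,\dots,u^m)\mid x\in\hat x+V,\ v\in V,\ \|v\|=1,\ \ip{u^j}v=0\ \ \forall j\in\J\}
\]
under the locally Lipschitz map with components $u^j-\ip{\nabla h_j(x)+y^j}{v}v$. The manifold has dimension
\[
2D-1+m(n-1)\le mn+(2n-3-m)<mn,
\]
so its image is a null set.

There are finitely many cells. For $\pi$ outside the union of these null sets, every point of $\C$ has either $\dim V(x)=n$ or an injective derivative on $V(x)$. Remark~\ref{re:sc} and Proposition~\ref{pr:cells}(i)--(ii) finish the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Let every $g_j$ be the indicator function of $\C:=[-1,1]^{n-1}\times[0,1]$. Put $\Omega:=2\sqrt n$, $M:=16\Omega+4$ and $s:=\min\{m,n-1\}$, so that $m-s\le n-2$. Let $b^j:=e_j$ for $j<s$, and $b^s:=-\sum_{j<s}e_j$. Define
\begin{align*}
h_j(x)&:=\tfrac12\|x\|^2+x_n+\ip{b^j}x,&&j=1,\dots,s,\\
h_{s+i}(x)&:=\tfrac14\|x\|^2+\tfrac14x_ix_{n-1}+Mx_n,&&i=1,\dots,m-s.
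\end{align*}
All Hessian eigenvalues lie in $[1/4,1]$, and $L=1$. We first show that the method zigzags on the \emph{reduced problem}, formed by the first $s$ objectives. We then choose $x^0$ so that the remaining objectives never interfere.

\emph{Step 1: the reduced problem.} Consider an extreme run with adaptive step sizes and $x_n^0>0$. The average of the $s$ objectives is $\|x\|^2/2+x_n+\ip{\bar\pi}x$, where $\bar\pi$ is the average of $\pi^1,\dots,\pi^s$, and it decreases along the run. Hence $\sup_k\|x^k\|\to0$ as $(\pi,x^0)\to0$.

At $(\pi,x)=(0,0)$ we have $\min_u\ell_w(u;0)=-\|\sum_jw_jb^j\|_1$. So the gap is zero there, and $e/s$ is the only multiplier. As functions of $(\pi,x)$, the gap is continuous and the multiplier map has a closed graph. Thus, for small $(\pi,x^0)$ and all $k$,
\[
\|x^k\|\le\tfrac18,\qquad t_k<\tfrac14,\qquad w^k\succ0,
\]
and all $s$ objectives have positive derivative in the direction $e_n$ on the ball $\|x\|\le1/8$.

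By Lemma~\ref{le:extreme}, $p^k$ lies on a face of dimension at most $s-1\le n-2$. So one of its first $n-1$ coordinates is $\pm1$. It follows that $\|p^k\|\ge1$, $\|d^k\|\ge1/2$ and $\lambda_k=t_k/\|d^k\|^2<1$. Hence $x_n^k>0$ for all $k$.

No point of the ball with $x_n>0$ is Pareto critical. So the run is infinite, and its limit has last coordinate $0$. Lemma~\ref{le:cc} with $\sigma(x)=x_n$ proves (ii) when $m=s$.

\emph{Step 2: the starting point.} Let now $m>s=n-1$, and put
\[
Z:=\{z\in\R^n\mid\ip{b^j+\pi^j}z\text{ is the same for }j=1,\dots,s\}.
\]
For small $\pi$ this is a plane, which tends to the span of $e_{n-1}$ and $e_n$ as $\pi\to0$. Choose an orthogonal basis $v,u$ of $Z$ with $\|v\|=1$, $v_n=0$ and $u_n=1$, such that $v\to e_{n-1}$ and $u\to e_n$.

For $w\in\R^s$, let $\bar x(w)$ be the vector $-\sum_{j\le s}w_j(b^j+\pi^j)$ with its last coordinate replaced by $0$. Consider the linear system in $w$
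\begin{equation}\label{eq:system}
\sum_{j\le s}w_j=1,\qquad\ip{\nabla h_{s+i}^\pi(\bar x(w))}v=0,\quad i=1,\dots,m-s.
\end{equation}
At $\pi=0$ the last $m-s$ equations read $w_i=w_s$. Since $m-s\le s-1$, the system then has full row rank, and $e/s$ solves it. For small $\pi$ it therefore has a solution $w$ that tends to $e/s$ as $\pi\to0$. With $\bar x:=\bar x(w)$,
\[
\nabla h_w^\pi(x)=x-\bar x+\chi e_n,\qquad\text{where }\bar x\to0\text{ and }\chi:=1+\sum_{j\le s}w_j\pi_n^j\to1.
\]
Take $x^0:=\bar x+\delta u$ with $\delta>0$. For small $\pi$ and $\delta$, Step~1 applies to the run for the reduced problem, and
\[
\|\bar x\|\le\tfrac18,\qquad\chi>0,\qquad2\chi+\|u\|\le4,\qquad\ip{\nabla h_j^\pi(\bar x)}u\ge M-1\quad\text{for }j>s.
\]

\emph{Step 3: the other objectives stay inactive.} Since $w^k\succ0$, we have $\ip{\nabla h_j^\pi(x^k)}{d^k}=-t_k$ for all $j\le s$. Hence $d^k\in Z$ and $t_k=-\ip{\nabla h_w^\pi(x^k)}{d^k}$. Also $p_n^k=0$, because $p^k$ minimizes $\ip{\nabla h_{w^k}^\pi(x^k)}{\cdot}$ on the box. By induction,
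\[
z^k:=x^k-\bar x=\alpha_kv+x_n^ku,\qquad p^k=\bar x+\tau_kv
\]
for some scalars $\alpha_k,\tau_k$, and $|\tau_k|\ge\|p^k\|-\|\bar x\|\ge1/2$.

The function $h_w^\pi$ has Hessian $I$, and $\lambda_k=t_k/\|d^k\|^2$. So $\nabla h_w^\pi(x^{k+1})$ is orthogonal to $d^k$, and thus to $p^k-x^{k+1}=\tau_kv-z^{k+1}$. This means
\[
\tau_k\alpha_{k+1}=\|z^{k+1}\|^2+\chi x_n^{k+1}.
\]
As $\|z^{k+1}\|\le1/4$, we obtain
\[
\|z^{k+1}\|\le|\alpha_{k+1}|+\|u\|x_n^{k+1}\le\tfrac12\|z^{k+1}\|+4x_n^{k+1}.
\]
Therefore $\|z^k\|\le8x_n^k$ for all $k$, the case $k=0$ being immediate. Consequently,
\[
t_k=-\ip{z^k}{d^k}+\chi x_n^k\le(8\Omega+2)x_n^k.
\]
For $j>s$, we use \eqref{eq:system} and $d^k=(\tau_k-\alpha_k)v-x_n^ku$ to get
\[
\ell_j(p^k;x^k)\le\ip{\nabla h_j^\pi(\bar x)}{d^k}+\Omega\|z^k\|\le-(M-1-8\Omega)x_n^k=-(8\Omega+3)x_n^k<-t_k.
\]
So $p^k$ also solves the subproblem with all $m$ objectives, and the optimal value is unchanged. It remains an extreme point, since the solution set can only shrink. The run is thus an extreme run for $(\mathrm P_\pi)$, and Lemma~\ref{le:cc} applies to it as in Step~1.
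\end{proof}

\section{Conclusions}\label{sec:concl}

Additional objectives can remove the zigzagging of the conditional gradient method. Once their subgradients at the limit span the space, iterations with small step sizes are nearly confined to a pointed cone, and local strong convexity then makes the complexity polylogarithmic. For generic strongly convex polyhedral problems, $2n-2$ objectives make every run fast, and no smaller number gives this guarantee.

The bounds are asymptotic, with constants that depend on the run, so they do not by themselves account for the iteration counts reported in \cite{AFP}. The lower bounds are proved only for the adaptive step size. We do not know whether the exponent $q+1$ remains valid for $q\ge2$ without (B3). For $n\le m\le2n-3$, our slow runs begin at specially chosen points, and we leave open whether almost every starting point of a generic problem gives a fast run in that range.

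\begin{thebibliography}{99}
\bibitem{AFP21} P.~B. Assun\c c\~ao, O.~P. Ferreira, and L.~F. Prudente. Conditional gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.}, 78:741--768, 2021.
\bibitem{AFP} P.~B. Assun\c c\~ao, O.~P. Ferreira, and L.~F. Prudente. A generalized conditional gradient method for multiobjective composite optimization problems. arXiv:2302.12912, 2023.
\bibitem{CC} M.~D. Canon and C.~D. Cullum. A tight upper bound on the rate of convergence of Frank--Wolfe algorithm. \emph{SIAM J. Control}, 6:509--516, 1968.
\bibitem{CZTY} W.~Chen, Y.~Zhao, L.~Tang, and X.~Yang. A tight surrogate-based adaptive step size for the multiobjective conditional gradient method. arXiv:2609.21831, 2026.
\bibitem{Dunn} J.~C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.}, 17:187--211, 1979.
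\bibitem{FT} Z.~Fan and L.~Tang. Decomposition-invariant pairwise Frank--Wolfe algorithm for constrained multiobjective optimization. arXiv:2409.04671, 2024.
\bibitem{GF} A.~G. Gebrie and E.~H. Fukuda. Adaptive generalized conditional gradient method for multiobjective optimization. arXiv:2404.04174, 2024.
\bibitem{GGMaway} D.~S. Gon\c calves, M.~L.~N. Gon\c calves, and J.~G. Melo. An away-step Frank--Wolfe algorithm for constrained multiobjective optimization. \emph{Comput. Optim. Appl.}, 88, 2024.
\bibitem{GGM} D.~S. Gon\c calves, M.~L.~N. Gon\c calves, and J.~G. Melo. Improved convergence rates for the multiobjective Frank--Wolfe method. arXiv:2406.06457, 2024.
\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.}, 35:110--119, 1986.
\bibitem{Hamada} N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, and H.~Teramoto. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.
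\bibitem{KW} K.~Kunisch and D.~Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217, 2021.
\bibitem{Pena} J.~Pe\~na. Affine invariant convergence rates of the conditional gradient method. arXiv:2112.06727, 2021.
\bibitem{Pokutta} S.~Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.
\bibitem{Radzik} T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{Proc. 33rd IEEE Symposium on Foundations of Computer Science}, pages 659--669, 1992.
\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{TFY} H.~Tanabe, E.~H. Fukuda, and N.~Yamashita. Proximal gradient methods for multiobjective optimization and their applications. \emph{Comput. Optim. Appl.}, 72:339--361, 2019.
\bibitem{Wolfe} P.~Wolfe. Convergence theory in nonlinear programming. In J.~Abadie, editor, \emph{Integer and Nonlinear Programming}, pages 1--36. North-Holland, 1970.
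\end{thebibliography}
\end{document}
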